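\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}

\begin{document}
\title{Minimax rates for the partially linear single-index varying-coefficient model with binary index covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the partially linear single-index varying-coefficient model when every index covariate is binary. The number $s$ of active index covariates is of order $\log n$, and the coefficient functions have $r\ge2$ bounded derivatives. For a typical index direction, the exact exponent of the minimax rate is determined for every limit of $s^{-1}\log n$. Two phases lie between the range where the exponent is parametric and the range where it no longer improves with $n$. In the first the rate is $(2^{rs}n)^{-1/3}$, and in the second it solves an entropy equation. An explicit algorithm selects all three kinds of covariates and attains the optimal exponent. No design fixed in advance does better, whereas one round of adaptive sampling removes both intermediate phases.
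\end{abstract}

\section{Introduction}

The partially linear single-index varying-coefficient model relates a response to three groups of covariates through
\begin{equation}\label{model}
Y_i=\theta^\top U_i+\g^\top(\beta^\top X_i)Z_i+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The unknowns are a vector $\theta\in\mathbb R^d$, a unit vector $\beta\in\mathbb R^p$ and smooth coefficient functions $\g=(g_1,\ldots,g_q)^\top$.

Root-$n$ estimation is well understood for this model and its submodels when the index has a density. See Ichimura (1993) \cite{Ich} for the single-index model, Liang et al. (2010) \cite{Liang} for its partially linear version, and Feng and Xue (2015) \cite{Feng} for varying coefficients. Horowitz and H\"ardle (1996) \cite{HH} allow discrete index covariates alongside continuous ones. When all of them are discrete, $\beta$ is in general not point identified; see Bierens and Hartog (1988) \cite{BH} and Horowitz (2009) \cite{Hor}. Komarova (2013) \cite{Kom} obtains sharp bounds for binary response models and studies them as the support of one regressor becomes dense. For many independent non-Gaussian covariates, Ai et al. (2014) \cite{Ai} and Goldstein and Wei (2019) \cite{GW} analyse estimators that ignore the link. With binary covariates, their bounds contain a term that does not decrease with $n$ and is at best a negative power of the number of active covariates.

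Han, Xue and Xie (2024) \cite{HXX} select the components of $U$, $X$ and $Z$ in (\ref{model}) simultaneously, using splines and the SCAD penalty, and give an oracle property. They point out that $U$ may be discrete while the other covariates have to be continuous. The restriction on $X$ matters. If $X$ is binary, then for almost every $\beta$ the index determines the active part of $X$, and the information matrix for $\beta$ in their Theorem 3 is exactly zero. This leaves a question that neither their theory nor an identification analysis answers. \emph{How accurately can the index be estimated from $n$ observations when all of its covariates are binary?}

We answer this question for balanced independent covariates and for all but a vanishing proportion of directions. Suppose that $s\asymp\log n$ index covariates are active and that $\g$ has $r$ bounded derivatives. For $r=2$, the optimal rate is as follows, up to factors $n^{o(1)}$.
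\begin{center}
\begin{tabular}{ll}
\toprule
Sample size & Optimal rate for $\beta$\\
\midrule
$n\le 2^{4s}$ & $n^{-1/2}$\\
$2^{4s}\le n\le 2^{6.25s}$ & $(4^sn)^{-1/3}$\\
$2^{6.25s}\le n\le (49\cdot2^{6/7})^s$ & given by an entropy equation\\
$n\ge(49\cdot2^{6/7})^s$ & $7^{-s}$\\
\bottomrule
\end{tabular}
\end{center}
We obtain the corresponding curve for every integer $r\ge2$. Our main interest is in the two middle phases. There the information about $\beta$ comes from rare groups of $r+1$ covariate patterns whose index values almost coincide. The rate is decided by the share of the sample that falls in such groups, and so it can be improved by sampling them on purpose.

Several of our tools have precedents. Second moment arguments for near-ties of random subset sums go back to Karmarkar et al. (1986) \cite{KKLO}, and Borgs et al. (2009) \cite{BCMN} proved local Poisson limits for these sums. We need the exponentially rare configurations, where the Poisson description eventually fails. Discarding types whose expected count is below one is the device behind the error exponent of a typical linear code; see Barg and Forney (2002) \cite{BF}. Linearly dependent configurations are controlled by a theorem of Kupavskii and Weltge (2022) \cite{KW}. Our estimator is a higher-order form of the contour regression of Li et al. (2005) \cite{LZC}. Screening by low-order Fourier coefficients is standard in learning theory; see Mossel et al. (2004) \cite{MOS}.

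Section 2 states the results. Section 3 gives the algorithm. Section 4 evaluates the phase boundaries and exhibits an exceptional direction. The conditions and all proofs are in the Appendix.

\section{Optimal rates with binary index covariates}

Let $S$ be the support of $\beta$, let $s=|S|$, and let $\beta^*\in\mathbb R^s$ collect the nonzero components. We call a value $x\in\{-1,1\}^s$ of the active index covariates a \emph{cell}. Throughout,
\begin{equation}\label{nu}
s\to\infty,\qquad s^{-1}\log_2n\to\nu\in(0,\infty).
\end{equation}

For some directions no estimator converges faster than a power of $1/\log n$ (Section 4.2). We therefore average over the direction and take the worst case over everything else. For an estimator $\hat\beta$ and $\lambda>0$, put
\begin{equation}\label{risk}
R_n(\hat\beta,\lambda)=\int\sup_{S,\theta,\g}P\Big(\min_\pm\|\hat\beta\pm\beta\|>2^{-\lambda s}\Big)\,\mathrm d\beta^*.
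\end{equation}
The integral is with respect to the uniform distribution on the unit sphere of $\mathbb R^s$. The supremum is over supports of size $s$ and over the class in condition (C3), so $\g$ may depend on $\beta^*$. If $R_n\to0$, the accuracy $2^{-\lambda s}$ is attained for almost all directions. If $R_n\to1$, it is missed for almost all directions.

Let $H$ be the binary entropy in bits, and define
\begin{gather*}
\psi(\alpha)=H(\alpha)+\alpha\log_2(2^{r+1}-2),\\
\alo=1-2^{-r},\qquad \ahi=1-\frac1{2^{r+1}-1},\qquad\lambda_*=\log_2(2^{r+1}-1).
\end{gather*}
The function $\psi$ is strictly concave, with $\psi'(\alo)=1$ and $\psi'(\ahi)=0$. On $[\alo,\ahi]$ it increases from $r+\alo$ to its maximum $\lambda_*$, and $\psi^{-1}$ denotes its inverse there. Put
\begin{equation}\label{tau}
\tau(\lambda)=
\begin{cases}
0,&\lambda\le r,\\
\lambda-r,&r\le\lambda\le r+\alo,\\
\psi^{-1}(\lambda),&r+\alo\le\lambda\le\lambda_*,\\
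\infty,&\lambda>\lambda_*.
\end{cases}
\end{equation}
Since $\alpha-\psi(\alpha)$ is convex with minimum $-r$ at $\alo$,
\begin{equation}\label{var}
\tau(\lambda)=\inf\{\lambda+\alpha-\psi(\alpha):\ 0\le\alpha\le1,\ \psi(\alpha)\ge\lambda\},\qquad\lambda\ge r.
\end{equation}
The optimal exponent will be $\Lambda(\nu)=\sup\{\lambda:2\lambda+\tau(\lambda)\le\nu\}$, that is,
\begin{equation}\label{Lam}
\Lambda(\nu)=
\begin{cases}
\nu/2,&\nu\le2r,\\
(\nu+r)/3,&2r\le\nu\le2r+3\alo,\\
\psi(\alpha_\nu),&2r+3\alo\le\nu\le2\lambda_*+\ahi,\\
\lambda_*,&\nu\ge2\lambda_*+\ahi,
\end{cases}
\end{equation}
where $\alpha_\nu\in[\alo,\ahi]$ solves $2\psi(\alpha)+\alpha=\nu$.

The first theorem is preparatory. It shows that discreteness does not obstruct variable selection or estimation of the linear part.

\begin{theorem}\label{th1}
Suppose that conditions {\rm(C1)--(C3)} in the Appendix hold. On sets of directions $\beta^*$ whose measure tends to one, and uniformly in $S,\theta,\g$, Step 1 of Section 3 has the following properties.
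\begin{enumerate}
\item[\rm(i)] With probability tending to one, it retains exactly the $X_l$ with $\beta_l\ne0$.
\item[\rm(ii)] If {\rm(C4)} also holds, then with probability tending to one it retains exactly the $U_h$ with $\theta_h\ne0$ and the $Z_k$ with $g_k\not\equiv0$.
\item[\rm(iii)] $\|\hat\theta-\theta\|=O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The main result concerns the index.

\begin{theorem}\label{th2}
Suppose that {\rm(C1)--(C3)} hold.
\begin{enumerate}
\item[\rm(i)] If $\lambda<\Lambda(\nu)$, the estimator of Section 3 can be tuned so that $R_n(\hat\beta,\lambda)\to0$.
\item[\rm(ii)] If $\lambda>\Lambda(\nu)$, then $\inf_{\hat\beta}R_n(\hat\beta,\lambda)\to1$. This remains true when $S$ and $\theta$ are known.
\end{enumerate}
\end{theorem}

Next, suppose that an experimenter chooses each $X_i\in\{-1,1\}^p$ without knowing $\beta^*$, after which $(U_i,Z_i,\varepsilon_i)$ is drawn afresh.

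\begin{theorem}\label{th3}
Suppose that {\rm(C1)--(C3)} hold, except that the $X_i$ are chosen by design.
\begin{enumerate}
\item[\rm(i)] Theorem \ref{th2}{\rm(ii)} holds for every design, deterministic or random, that is fixed before any data are seen.
\item[\rm(ii)] If $\lambda<\min(\nu/2,\lambda_*)$, there are a design with at most two stages and an estimator for which $R_n(\hat\beta,\lambda)\to0$.
\item[\rm(iii)] If $\lambda>\min(\nu/2,\lambda_*)$, then $R_n(\hat\beta,\lambda)\to1$ for every sequential design and every estimator.
\end{enumerate}
\end{theorem}

Adaptive sampling thus gains a power of $n$ exactly in the two middle phases, $2r<\nu<2\lambda_*+\ahi$.

\begin{remark}
Formula (\ref{Lam}) can be read as a balance of bias and variance. Suppose that a cell has $r$ neighbours whose index distances from it have product $2^{-\lambda s}$. Polynomial interpolation then eliminates $\g$ and leaves a linear equation for $\beta$ with error $2^{-\lambda s}$. The proportion of such cells is about $2^{-\tau(\lambda)s}$, so the effective sample size is $n2^{-\tau(\lambda)s}$. Independent index values would give $\tau(\lambda)=\lambda-r$ up to $\lambda=r+1$. The curved part of $\tau$ arises because one near-tie among subset sums is repeated for all values of the coordinates that it does not involve.
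\end{remark}

\begin{remark}
The theorems determine exponents and leave factors $n^{o(1)}$ open. The estimator is tuned with knowledge of $r$, $\nu$ and the constant $M$ in (C3). For unbalanced or dependent binary covariates, Theorem \ref{th3}(i) gives a lower bound, which we do not claim to be sharp.
\end{remark}

\section{Algorithm}

We first treat $\nu>2r$ and fix a target $\lambda\in(r,\Lambda(\nu))$. Since $\lambda<\lambda_*$ and $2\lambda+\tau(\lambda)<\nu$, we can choose $\alpha\in[\alo,\ahi]$ with
\begin{equation}\label{alpha}
\psi(\alpha)>\lambda,\qquad 3\lambda+\alpha-\psi(\alpha)<\nu.
\end{equation}
Take $\alpha=\alo$ if $\lambda<r+\alo$, and $\alpha$ slightly above $\psi^{-1}(\lambda)$ otherwise. Put $a_0=0$ and, for $1\le i\le r$,
\[
a_i=\alpha\frac{1-2^{-i}}{1-2^{-r}},\qquad b_i=\frac{a_i-a_{i-1}}{1-a_{i-1}},\qquad \ell_i=a_{i-1}+(1-a_{i-1})\{H(b_i)+b_i\}.
\]
By Lemma \ref{tune} in the Appendix, there are numbers
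\begin{equation}\label{lami}
\lambda_1>\cdots>\lambda_r>1,\qquad\lambda_i<\ell_i,\qquad\lambda_1+\cdots+\lambda_r=\lambda.
\end{equation}
The bandwidths are $h_i=2^{-\lambda_is}$. Let $s_i=\lfloor a_is\rfloor$. A tuple of cells $(x_0,\ldots,x_r)$ is \emph{admissible} if, for each $i$, there are exactly $s_i$ coordinates in which $x_0,\ldots,x_i$ do not all agree.

For a function $F$ of the cell, let $\partial_lF(x)=x_l\{F(x)-F(x^{(l)})\}/2$, where $x_l$ here denotes the $l$th coordinate of $x$ and $x^{(l)}$ is $x$ with that coordinate flipped. Write $\nabla F=(\partial_lF)_{l\le s}$ and $W=(U^\top,Z^\top)^\top$. Split the sample into two halves.

\medskip\noindent\textbf{Step 1}\quad For each $A\subset\{1,\ldots,p\}$ with $|A|\le m_0$, regress $Y\prod_{l\in A}X_l$ on $W$ by least squares in the first half. The constant $m_0$ depends only on $M$ and is specified in the proof of Theorem \ref{th1}. Call a coefficient large if it exceeds $n^{-1/4}$ in absolute value. Retain $U_h$ or $Z_k$ if its coefficient is large for some $A$. Retain $X_l$ if some coefficient is large for some $A\ni l$. Let $\hat\theta$ be the coefficient of $U$ for $A=\emptyset$. In the remaining steps, $s$ and the cells refer to the retained index covariates.

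\medskip\noindent\textbf{Step 2}\quad Regress $Y$ on $W$ within each cell $x$. Denote the coefficient of $Z$ by $\tilde f(x)$ in the first half and by $\hat f(x)$ in the second half.

\medskip\noindent\textbf{Step 3}\quad For each $k$, split the cells with $\|\nabla\tilde f_k\|\ge1/(4M)$ into connected components, two cells being adjacent if they differ in one coordinate. Among all $k$ and all components, choose a pair $(k,\mathcal R)$ for which $\mathcal R$ has the most cells with $\|\nabla\tilde f_k\|\ge1/(2M)$. This isolates a monotone piece of one coefficient function.

\medskip\noindent\textbf{Step 4}\quad Let $\mathcal C$ be the set of admissible tuples of cells in $\mathcal R$ with
\[
h_i/s\le|\tilde f_k(x_i)-\tilde f_k(x_0)|\le sh_i,\qquad i=1,\ldots,r.
\]
For each of them, put $\hat y_i=\hat f_k(x_i)$ and
\begin{equation}\label{vhat}
\hat v=x_0-\sum_{i=1}^rL_i(\hat y)x_i,\qquad L_i(y)=\prod_{1\le j\le r,\ j\ne i}\frac{y_0-y_j}{y_i-y_j}.
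\end{equation}
Estimate $\beta^*$ by a unit eigenvector for the smallest eigenvalue of $\hat G=\sum_{\mathcal C}\hat v\hat v^\top$. Set the other components of $\hat\beta$ to zero.

\medskip
If a step is undefined, the output is arbitrary. No starting value is needed. Step 1 takes time polynomial in $n$ and $p$. Since $2^{(r+1)s}\le n$ for large $n$, Steps 2--4 take time $n(\log n)^{O(1)}$ when the selection is correct.

When $\nu\le2r$, fix $\nu'$ slightly above $2r$ and put $s'=\lfloor(\log_2n)/\nu'\rfloor$. After Step 1, cover the retained index covariates by a bounded number of blocks of size $s'$, all containing a common core of size $\lfloor s'/2\rfloor$. Apply Steps 2--4 to each block, ignoring the other index covariates and using the enlarged constant $M'$ from the proof of Theorem \ref{th2}. Rescale the estimates so that their core parts have unit length and positive inner product with the first one. Read each coordinate from the first block that contains it, and normalize.

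\section{Numerical illustrations}

\subsection{The phase boundaries}

Table 1 evaluates (\ref{Lam}); its entries come from the formulas and not from simulation. The last column is the optimal rate without adaptation at $\nu=2\lambda_*$, where a two-stage design still attains $n^{-1/2+o(1)}$.

\begin{table}[h]
\centering
\caption{Boundaries of the phases in terms of $\nu$}
\medskip
\begin{tabular}{cccccc}
\toprule
$r$&$2r$&$2r+3\alo$&$2\lambda_*+\ahi$&Final rate&Rate at $\nu=2\lambda_*$\\
\midrule
2&4&6.250&6.472&$7^{-s}$&$n^{-0.452}$\\
3&6&8.625&8.747&$15^{-s}$&$n^{-0.461}$\\
4&8&10.813&10.876&$31^{-s}$&$n^{-0.468}$\\
\bottomrule
\end{tabular}
\end{table}

For $r=2$, reaching the final rate takes about $88.8^s$ observations under random sampling and about $49^s$ under a two-stage design.

\subsection{An exceptional direction}

Let $\beta^*$ be proportional to $(1,2,\ldots,2)^\top$. For $s=3$ this is the direction that \cite{HXX} use in their simulations, with continuous covariates. Let $\beta'$ be the unit vector proportional to $(1+\eta,2,\ldots,2)^\top$. For a cell with coordinates $x_1,\ldots,x_s$, the unnormalized indices are $w=x_1+2\sum_{l\ge2}x_l$ and $w'=w+\eta x_1$. They satisfy
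\[
w=w'+(-1)^s\eta\,\frac{\sin(\pi w'/2)}{\cos(\pi\eta/2)}.
\]
Both normalizing constants are of order $\sqrt s$. Hence $\beta^{*\top}x=\Phi(\beta'^\top x)$ for an odd function $\Phi$ such that $\Phi'-1,\Phi'',\ldots,\Phi^{(r)}$ are $O(\eta s^{(r-1)/2})$.

Take $\eta=cs^{-(r-1)/2}$ with $c$ small. The choices $g_1=\sin$ and $g_1=\sin\circ\,\Phi$, with the other functions zero, both satisfy (C3). Paired with $\beta^*$ and $\beta'$ respectively, they give the same distribution of the data. The two directions are at distance of order $s^{-r/2}$. This is why the integral in (\ref{risk}) cannot be replaced by a supremum.

\section*{Appendix. Proof of theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The dimensions $d$ and $q$, the integer $r\ge2$ and the constant $M\ge2$ are fixed. We use the following conditions.

\medskip
(C1)\quad The observations are independent, $X$ is uniform on $\{-1,1\}^p$, $\log p=o(n^{1/2})$, and (\ref{nu}) holds.

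(C2)\quad $X$, $W$ and $\varepsilon$ are independent. The law of $W$ is fixed and has bounded support, and $E(WW^\top)$ is positive definite. The error is $N(0,\sigma^2)$ with $\sigma>0$ fixed.

(C3)\quad $\|\theta\|\le M$. Each $g_k$ is $r$ times continuously differentiable on $\mathbb R$, with $|g_k^{(j)}|\le M$ for $0\le j\le r$. For some $k$, $\sup_{|u|\le M}|\dot g_k(u)|\ge1/M$.

(C4)\quad Each nonzero $\theta_h$ has $|\theta_h|\ge1/M$, and each nonzero $g_k$ has $\sup_{|u|\le M}|g_k(u)|\ge1/M$.

\begin{remark}
The smoothness in (C3) corresponds to condition (C2) of \cite{HXX}. The last part of (C3) makes the response depend on the index. No $g_k$ is assumed monotone. The covariates $U$ and $Z$ may be discrete, and $Z$ may contain a constant.
\end{remark}

Below, $c$ and $C$ are positive constants that do not depend on $n,S,\theta,\g$ and may change between occurrences. Thus $s^C$ is a polynomial factor. Inequalities are asserted for large $s$. We write $\beta$ for $\beta^*$, and put $t_x=\beta^\top x$ and $f(x)=\g(t_x)$. We represent the direction as $\beta=\xi/\|\xi\|$ with $\xi\sim N(0,I_s/s)$. With probability tending to one,
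\begin{equation}\label{reg}
\big|\|\xi\|-1\big|\le s^{-1/3},\qquad s^{-2}\le|\beta_l|\le s^{-1/3}\quad(1\le l\le s).
\end{equation}
For a uniform cell, $t_x$ is sub-Gaussian with variance one. Under (\ref{reg}), the Berry--Esseen theorem puts its distribution function within $Cs^{-1/3}$ of the standard normal one. Taylor's formula gives
\begin{equation}\label{grad}
|\partial_lf_k(x)-\beta_l\dot g_k(t_x)|\le M\beta_l^2.
\end{equation}
Two elementary facts are used repeatedly.

\medskip
(F1)\quad Take a bounded number of linearly independent vectors $v\in\{0,\pm1\}^s$. The joint density of the variables $\xi^\top v$ is at most $s^C$, and so is the conditional density of some of them given the others. Indeed, every subfamily has an integer Gram determinant between $1$ and $s^C$.

(F2)\quad A subspace of dimension $m$ contains at most $3^m$ vectors of $\{0,\pm1\}^s$, because some $m$ coordinates determine its elements.

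\begin{lemma}\label{kw}
If $\mathcal A,\mathcal B\subset\mathbb R^m$ both span $\mathbb R^m$, and $a^\top b\in\{0,1\}$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(m+1)2^m$.
\end{lemma}

This is Theorem 1 of Kupavskii and Weltge (2022) \cite{KW}.

\begin{lemma}\label{tune}
For $\alpha\in[\alo,\ahi]$, we have $\ell_1\ge\cdots\ge\ell_r>1$ and $\sum_i\ell_i=\psi(\alpha)$. Consequently {\rm(\ref{lami})} has a solution whenever $r<\lambda<\psi(\alpha)$.
\end{lemma}

\begin{proof}
Let the random vector $D\in\mathbb R^r$ be zero with probability $1-\alpha$. Otherwise let it be uniform on the $2^{r+1}-2$ nonzero vectors of $\{0,1\}^r\cup\{0,-1\}^r$. Its entropy is $\psi(\alpha)$, and $P\{(D_1,\ldots,D_i)\ne0\}=a_i$. If an earlier entry is nonzero, $D_i$ is uniform on two values. If not, $D_i$ is nonzero with probability $b_i$ and has a uniform sign. So $\ell_i$ is the conditional entropy of $D_i$ given $D_1,\ldots,D_{i-1}$. The chain rule gives the sum, and exchangeability gives the ordering.

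Since $2a_i-a_{i-1}=\alpha/\alo\ge1$ and $a_i<1$, we have $1/2\le b_i<1$. Thus $H(b_i)+b_i\ge2-b_i>1$, and $\ell_i>1$. Finally, the vectors satisfying the inequalities in (\ref{lami}) form a convex set whose closure contains $(1,\ldots,1)$ and $(\ell_1,\ldots,\ell_r)$.
\end{proof}

For a tuple of cells put $\Delta_i=(x_0-x_i)/2$, and call $(\Delta_1,\ldots,\Delta_r)$ its \emph{pattern}. In an admissible pattern, the number of choices of $\Delta_i$ given its predecessors is
\[
N_i=2^{s_i}\binom{s-s_{i-1}}{s_i-s_{i-1}}=2^{\ell_is+o(s)}.
\]
By (\ref{lami}), each $N_ih_i$ grows exponentially. Each admissible pattern comes from $N_{r+1}=2^{s-s_r}$ tuples. Put $h_{r+1}=1$, $T_i=\prod_{j\le i}N_jh_j$ and
\begin{equation}\label{T}
T=T_{r+1}=2^{\{1-\alpha+\psi(\alpha)-\lambda\}s+o(s)}.
\end{equation}
The next lemma shows that near-ties constrain every direction orthogonal to $\beta$.

\begin{lemma}\label{iso}
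With probability tending to one, the following holds for all unit vectors $\delta\perp\xi$. At least $cT_1$ of the $N_1$ choices of $\Delta_1$ satisfy $h_1\le\xi^\top\Delta_1\le2h_1$ and $|\delta^\top\Delta_1|\ge1/4$.
\end{lemma}

\begin{proof}
Let $v$ be uniform on the $N_1$ choices, and let $E_v$ denote averaging over $v$. Put $\omega^2=s_1/s$, so that $\omega^2\to a_1\ge1/2$. For each $v$, the variable $u=\xi^\top v/\omega$ is standard normal. Let $h=h_1/\omega$ and $K(u)=h^{-1}I(h\le u\le2h)$. Let $c_m$ be the coefficients of $K$ in the orthonormal Hermite basis, and let $K_j$ be the expansion truncated at degree $j$. We first show that, for $j=0,2,4$,
\begin{equation}\label{chaos}
E_\xi\big\|E_v[\{K(u)-K_j(u)\}v^{\otimes j}]\big\|^2\to0,
\end{equation}
where the norm is the Euclidean norm of the array.

Let $v'$ be an independent copy of $v$ and let $\rho=v^\top v'/s_1$. The left side of (\ref{chaos}) equals $E\{(v^\top v')^j\sum_{m>j}c_m^2\rho^m\}$. The full series $F(\rho)=\sum_mc_m^2\rho^m$ is $E\{K(u)K(u')\}$ for standard normal variables with correlation $\rho$. Hence $F(\rho)\le\min\{h^{-1},(1-\rho^2)^{-1/2}\}$ on $[0,1]$. Since $v^\top v'$ is an integer,
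\[
\Big|\sum_{m>j}c_m^2\rho^m\Big|\le
\begin{cases}
|2\rho|^{j+1}F(1/2),&|\rho|\le1/2,\\
\sqrt s,&1/2<|\rho|<1,\\
h^{-1},&v'=\pm v.
\end{cases}
\]
The signs of $v'$ are independent, so $P(|v^\top v'|>z)\le2e^{-z^2/(2s)}$. The left side of (\ref{chaos}) is therefore at most $Cs^{-1/2}+s^Ce^{-cs}+2s^j/(N_1h)$, which tends to zero.

By (\ref{chaos}), replacing $K$ by $K_j$ changes $E_v\{K(u)(\delta^\top v)^j\}$ by $o_p(1)$, uniformly in unit vectors $\delta$. Let $\varphi_0=(2\pi)^{-1/2}$. As $h\to0$, we have $K_0\to\varphi_0$ and $K_2(u)\to\varphi_0(3-u^2)/2$ coefficientwise, and the coefficients of $K_4$ stay bounded. Let $\omega_2=\omega^4+O(1/s)$ be the probability that two given entries of $v$ are nonzero. Under (\ref{reg}), for $\delta\perp\xi$,
\[
E_v\{(\xi^\top v)^2(\delta^\top v)^2\}=\omega_2\|\xi\|^2+(\omega^2-3\omega_2)\sum_l\xi_l^2\delta_l^2=\omega^4+o(1).
\]
Also $E_v(\delta^\top v)^2=\omega^2$, and the moments of $u$ and $\delta^\top v$ are bounded by Khintchine's inequality. It follows that, uniformly in $\delta$,
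\begin{gather*}
E_vK(u)=\varphi_0+o_p(1),\qquad E_v\{K(u)(\delta^\top v)^2\}=\varphi_0a_1+o_p(1),\\
E_v\{K(u)(\delta^\top v)^4\}\le C+o_p(1).
\end{gather*}
The Paley--Zygmund inequality, applied to $(\delta^\top v)^2$ under the weights $K(u)$, gives the lemma.
\end{proof}

An admissible tuple is a \emph{cluster} if $h_i\le\xi^\top\Delta_i\le2h_i$ for all $i\le r$. It is a \emph{loose cluster} if $|\xi^\top\Delta_i|\le s^2h_i$ for all $i\le r$. Let $\deg(x)$ be the number of loose clusters that contain $x$.

\begin{lemma}\label{many}
Fix a bounded interval $I$ of positive length. With probability tending to one:
\begin{enumerate}
\item[\rm(i)] $\sum_x\deg(x)^2\le s^CT$, so that there are at most $s^CT$ loose clusters;
\item[\rm(ii)] for every unit $\delta\perp\xi$, at least $T/s$ clusters have $\xi^\top x_0\in I$ and $|\delta^\top\Delta_1|\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
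(i) We count ordered pairs of loose clusters that share a cell. By (F1), the expected number of choices for the first is at most $s^CT$. Every cell $x'$ of the second satisfies $|\xi^\top(x_0-x')/2|\le3s^2h_r\le2^{-s}$. Choose these cells one at a time. If $(x_0-x')/2$ is in the span of the differences already chosen, (F2) leaves boundedly many choices. Otherwise there are at most $2^s$ choices, each with conditional probability at most $s^C2^{-s}$ by (F1). The expected number of pairs is thus at most $s^CT$, and Markov's inequality applies.

(ii) For $i\le r$, a \emph{node of level $i$} is an initial segment $(\Delta_1,\ldots,\Delta_i)$ of an admissible pattern that meets the first $i$ cluster inequalities. A node of level $r+1$ is a cluster with $\xi^\top x_0\in I$. The children of a node are the nodes of the next level that extend it.

Each $\Delta_j$ has at least $cs$ nonzero entries outside the supports of its predecessors. The Gram matrix of the $\Delta_j/\sqrt s$ therefore has determinant, and hence eigenvalues, bounded below. In particular, the expected number of nodes of level $i\le r$ is at most $CT_i$.

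We claim that for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for $2\le i\le r+1$ and every segment of length $i-1$,
\begin{equation}\label{fertile}
P(\text{it has fewer than }c_\epsilon N_ih_i\text{ children}\mid\text{it is a node})\le\epsilon.
\end{equation}
Let $A$ be the union of the supports in the segment. Let $z$ equal $x_0$ on $A$ and zero elsewhere; the segment determines $z$. Let $V$ be the span of the segment and $z$, and write a subscript $V$ for projection onto $V$. Given that the segment is a node, the projection of $\xi$ onto its span has length $o(s^{-1/2})$. The remaining direction of $V$, if there is one, is unconditioned. So for some $C_\epsilon$, we have $\|\xi_V\|\le C_\epsilon s^{-1/2}$ with conditional probability at least $1-\epsilon/2$. Condition on such a value of $\xi_V$. Then $|\xi^\top z|\le C_\epsilon$.

For $i\le r$, the extensions are $\Delta_i=z/2+v$. Here $v$ has entries $\pm1/2$ on $A$, has exactly $s_i-s_{i-1}$ entries $\pm1$ off $A$, and has unrestricted signs. All these $v$ have the same squared length $\omega^2s$, with $c\le\omega\le1$. Let $v,v'$ be independent and uniform. By Hoeffding's inequality,
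\[
\|v_V\|+\|v'_V\|\le s^{1/4},\qquad|v^\top v'|\le s^{3/4},
\]
except on a proportion $Ce^{-c\sqrt s}$ of pairs. When these bounds hold, $(\xi^\top\Delta_i,\xi^\top\Delta_i')$ is conditionally normal, with both means $\xi^\top z/2+o(1)$ and covariance matrix $\omega^2I_2+o(1)$.

Consider the exceptional pairs. If $\Delta_i$ and $\Delta_i'$ are linearly independent modulo $V$, then by (F1) both are children with probability at most $s^Ch_i^2$. The other pairs form a proportion at most $C/N_i$ by (F2). For them the probability is at most $s^Ch_i$, since $\Delta_i\notin V$. Both contributions are $o(h_i^2)$. The number of children divided by $N_ih_i$ therefore has conditional mean $\phi+o(1)$ and second moment $\phi^2+o(1)$, where $\phi$ is the $N(0,\omega^2)$ density at $\xi^\top z/2$. As $\phi$ is bounded below, Chebyshev's inequality gives (\ref{fertile}).

For $i=r+1$, write $x_0=z+v$, where $v$ has arbitrary signs off $A$. The same two moments are obtained with $\omega^2=1-s_r/s$ and $\phi=P\{N(\xi^\top z,\omega^2)\in I\}$. This proves the claim.

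Now fix $\eta>0$. Suppose that every unit $\delta\perp\xi$ has at least $c'T_{i-1}$ nodes of level $i-1$ with $|\delta^\top\Delta_1|\ge1/4$. Lemma \ref{iso} provides this for $i=2$. By (\ref{fertile}), the expected number of nodes with too few children is at most $C\epsilon T_{i-1}$. For $\epsilon$ small, their number is below $c'T_{i-1}/2$ outside an event of probability $\eta$, and this event does not involve $\delta$. The property then holds at level $i$ with constant $c'c_\epsilon/2$. After $r$ steps, (ii) holds with probability at least $1-r\eta-o(1)$, and $\eta$ is arbitrary.
\end{proof}

For the lower bounds we must allow all configurations, admissible or not. The values $t_x$ are almost surely distinct. Let $\rho_1(x)\le\cdots\le\rho_r(x)$ be the distances from $t_x$ to the $r$ nearest other index values, each truncated at $2^{-s}$. Call $x$ \emph{$\lambda$-crowded} if $\prod_i\rho_i(x)<2^{-\lambda s}$.

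\begin{lemma}\label{few}
Let $r<\lambda'<\lambda$. There is an event $\mathcal E$ with $P(\mathcal E)\to1$ such that, for every cell $x$,
\[
P(\mathcal E\cap\{x\text{ is }\lambda\text{-crowded}\})\le2^{-\tau(\lambda')s}.
\]
The right side is zero when $\lambda'>\lambda_*$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<2^{-r}$ with $\lambda-4\epsilon>\lambda'$. Suppose that $\|\xi\|\le2$ and that $x$ is $\lambda$-crowded. Let $x_1,\ldots,x_{r'}$, in order of distance, be those of its $r$ nearest neighbours that lie within $2^{-s}$. Put $\Delta_i=(x-x_i)/2$. Rounding the exponents of the distances down and capping them gives $e_1\ge\cdots\ge e_{r'}$ in $s^{-1}\mathbb Z\cap[0,\lambda]$ with
\begin{equation}\label{shape}
|\xi^\top\Delta_i|\le2^{-(1+e_i)s},\qquad e:=\sum_ie_i\ge\lambda-r-\epsilon.
\end{equation}

Form the zero-one matrix whose $i$th row holds the absolute values of the entries of $\Delta_i$. Its rows are distinct and nonzero, and they satisfy the same linear relations as the $\Delta_i$. Let $\mathcal P$ be the set of its columns together with zero. In this proof, $\alpha s$ denotes the number of nonzero columns. We call $(r',(e_i),\mathcal P,\alpha)$ the \emph{shape}. There are at most $s^C$ shapes.

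The shape determines the set $B$ of rows that are not in the span of earlier rows. Put
\[
m=|B|,\qquad e_B=\sum_{i\in B}e_i,\qquad\vartheta=2^{-m}|\mathcal P|.
\]
A column is determined by its entries in $B$, so $\vartheta\le1$. Let $N$ be the number of patterns $(\Delta_i)$ of this shape, and define $\kappa$ by $N2^{-(m+e_B)s}=2^{\kappa s}$. By (F1), the shape occurs somewhere with probability at most $s^C2^{\kappa s}$. Let $\mathcal E$ be the event that $\|\xi\|\le2$ and that no shape with $\kappa<-\epsilon$ occurs. Then $P(\mathcal E)\to1$.

A given cell $x$ fixes the signs of all columns, so it is compatible with $N2^{-\alpha s}$ patterns. The shape therefore occurs at $x$ with probability at most $s^C2^{-(\alpha-\kappa)s}$. Since $\tau$ is strictly increasing on $[r,\lambda_*]$, it suffices to prove that
\begin{equation}\label{goal}
\alpha-\kappa\ge\tau(\lambda-4\epsilon)\qquad\text{whenever }\kappa\ge-\epsilon.
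\end{equation}
When the right side is infinite, this says that no such shape exists.

\emph{Case $m=r$.} Here $e_B=e$ and $N\le\binom s{\alpha s}(2^{r+1}-2)^{\alpha s}\le2^{\psi(\alpha)s}$, so $\kappa\le\psi(\alpha)-r-e$. Thus $\psi(\alpha)\ge r+e-\epsilon$ and $\alpha-\kappa\ge r+e+\alpha-\psi(\alpha)$. By (\ref{var}), $\alpha-\kappa\ge\tau(r+e-\epsilon)$, which gives (\ref{goal}).

\emph{Case $m<r$.} The bounds $N2^{-\alpha s}\le|\mathcal P|^s$ and $N\le(2|\mathcal P|-1)^s$ give
\begin{equation}\label{two}
\alpha-\kappa\ge e_B+\log_2(1/\vartheta),\qquad e_B\le\log_2(2\vartheta-2^{-m})+\epsilon.
\end{equation}
Since $e_B\ge0$ and $\epsilon<2^{-r}$, the second bound forces $\vartheta>1/2$. We show below that
\begin{equation}\label{key}
e\le e_B+\log_2(1/\vartheta)+2\epsilon.
\end{equation}
Together, (\ref{two}) and (\ref{key}) give $\alpha-\kappa\ge e-2\epsilon$ and
\[
0<e-3\epsilon\le\log_2(2-2^{-m})\le1-2^{-m-1}\le\alo.
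\]
Hence $\alpha-\kappa\ge e-3\epsilon=\tau(r+e-3\epsilon)$, and (\ref{goal}) follows.

It remains to prove (\ref{key}). If all rows are independent, then $e=e_B$ and there is nothing to prove. Otherwise some row is a linear form $L$ in the rows of $B$, and $L(L-1)$ vanishes on $\mathcal P$, viewed as a subset of $\{0,1\}^m$. It does not vanish on all of $\{0,1\}^m$, since then $L$ would be zero or a single coordinate. A polynomial of degree two that is not identically zero on the cube is nonzero on at least a quarter of it. Thus $\vartheta\le3/4$.

Let $m_i$ be the rank of the first $i$ rows, so that the rows in $B_i=B\cap\{1,\ldots,i\}$ form a basis for them. Let $\mathcal A\subset\mathbb R^{m_i}$ consist of zero and the coordinate vectors of these $i$ rows in this basis. Let $\mathcal B$ consist of the restrictions of the elements of $\mathcal P$ to $B_i$. Both sets span $\mathbb R^{m_i}$, and their scalar products are zero or entries of the matrix. Moreover $|\mathcal A|=i+1$ and $|\mathcal B|\ge|\mathcal P|2^{m_i-m}=\vartheta2^{m_i}$. Lemma \ref{kw} yields $i-m_i\le(m_i+1)(1/\vartheta-1)$. Since $m_i=1$ forces $i=1$, we obtain
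\[
i-m_i\le\tfrac32(1/\vartheta-1)m_i\qquad\text{for all }i.
\]
Multiply by $e_i-e_{i+1}\ge0$, with $e_{r'+1}=0$, and sum over $i$. With (\ref{two}), this gives
\[
e-e_B\le\tfrac32(1/\vartheta-1)e_B\le\tfrac32(1/\vartheta-1)\log_2(2\vartheta)+2\epsilon.
\]
For $\vartheta\le3/4$ we have $\frac32\ln(2\vartheta)\le\frac32(2\vartheta-1)\le\vartheta$. Also $1-\vartheta\le\ln(1/\vartheta)$. These two inequalities give (\ref{key}).
\end{proof}

The last lemma is a simple form of Favard's interpolation bound; see de Boor (1975) \cite{dB}.

\begin{lemma}\label{interp}
Given numbers $z_x$ with $|z_x|\le\eta$, there is a smooth function $\phi$ with $\phi(t_x)=0$ at the $\lambda$-crowded cells, $\phi(t_x)=z_x$ at the other cells, and $|\phi^{(j)}|\le C\eta2^{\lambda s}$ for $0\le j\le r$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and put
\[
\phi_x(t)=\chi\Big(\frac{t-t_x}{\rho_r(x)}\Big)\prod_{x':\,0<|t_{x'}-t_x|<\rho_r(x)}\frac{t-t_{x'}}{t_x-t_{x'}}.
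\]
This function is one at $t_x$ and zero at all other index values. The product has at most $r-1$ factors, and $|\phi_x^{(j)}|\le C\rho_r(x)^{r-j}/\prod_i\rho_i(x)$. If $t$ is in the support of $\phi_x$, then $t_x$ is among the $r$ index values nearest to $t$ on its side. So at most $2r$ supports contain any given point. Take $\phi=\sum z_x\phi_x$, summed over the cells that are not $\lambda$-crowded.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Assume (\ref{reg}) and write $\chi_A=\prod_{l\in A}X_l$. By independence, the population coefficients in Step 1 are $\theta I(A=\emptyset)$ for $U$ and $E(f\chi_A)$ for $Z$. The summands $WY\chi_A$ are sub-Gaussian, so the estimation error is $O_p(\sqrt{\log p/n})=o_p(n^{-1/4})$ uniformly in $|A|\le m_0$. For $A=\emptyset$ it is $O_p(n^{-1/2})$, which proves (iii). Since $E(f\chi_A)=0$ unless $A\subset S$, no irrelevant covariate is retained, with probability tending to one.

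Consider the functions $\phi$ that are bounded by $M$, are $M$-Lipschitz and satisfy $\sup_{|u|\le M}|\phi(u)|\ge1/M$. They form a compact subset of Gaussian $L_2$ that does not contain zero. Hence there are $m_0$ and $c$, depending only on $M$, such that each of them has a Hermite coefficient of degree below $m_0$ and absolute value at least $2c$. Let $Q$ be the corresponding Hermite polynomial. The normal approximation and the sub-Gaussian tails of $t_x$ give $|E\{\phi(t_x)Q(t_x)\}|\ge c$, uniformly over the class. As a function of the cell, $Q(t_x)$ has degree below $m_0$ and bounded $L_2$ norm. So any function uniformly within $o(1)$ of $\phi(t_x)$ has a Fourier coefficient of degree below $m_0$ and absolute value at least $cs^{-m_0}$.

Apply this with $\phi=\dot g_k$ for the $k$ in (C3). By (\ref{grad}), $\partial_lf_k/\beta_l$ is uniformly within $o(1)$ of $\dot g_k(t_x)$. Also $\partial_lf_k=\sum_{A\ni l}E(f_k\chi_A)\chi_{A\setminus\{l\}}$. Each $l\in S$ therefore belongs to a set $A$ with $|A|\le m_0$ and $|E(f_k\chi_A)|\ge cs^{-m_0-2}$. This is of larger order than $n^{-1/4}$, which proves (i). Part (ii) follows from (C4), taking $\phi=g_k$ for the coefficient functions.
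\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
(i) First let $\nu>2r$ and $r<\lambda<\Lambda(\nu)$. We show that the error is at most $s^C2^{-\lambda s}$. This suffices, because the algorithm can be run with a slightly larger target. Fix $\xi$ satisfying (\ref{reg}) and the conclusions of Lemma \ref{many} for a finite family of intervals specified below. These requirements do not involve $S$, $\theta$ or $\g$. By Theorem \ref{th1}, it is enough to analyse the algorithm run with the true $S$.

\medskip\noindent\textbf{Step 1: the cell estimates.}\quad
By Bernstein's inequality and a union bound, with probability tending to one every within-cell Gram matrix of $W$ has smallest eigenvalue at least $cn2^{-s}$. Given the covariates, the errors $\hat f(x)-f(x)$ are then independent, centred and sub-Gaussian with variance proxy $C2^s/n$. The same is true of $\tilde f$. So with probability tending to one, all these errors are at most $\zeta=s(2^s/n)^{1/2}$.

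Since $\alpha-\psi(\alpha)\ge-r$, (\ref{alpha}) implies $\nu>2\lambda$. By (\ref{lami}) and $r\ge2$, we have $\lambda>\lambda_1+1$. Therefore
\begin{equation}\label{small}
\zeta/h_1\le2^{-cs},\qquad\zeta^2/h_1\le2^{-\lambda s}.
\end{equation}

\medskip\noindent\textbf{Step 2: the set $\mathcal R$.}\quad
By (\ref{grad}), $\|\nabla\tilde f_k(x)\|=|\dot g_k(t_x)|+o(1)$ uniformly in $x$ and $k$. Adjacent cells have index values within $2s^{-1/3}$ of each other, and $\dot g_k$ is $M$-Lipschitz. For the selected $k$, it follows that $|\dot g_k|\ge1/(5M)$ on an interval that contains a fixed neighbourhood of $\{t_x:x\in\mathcal R\}$. On this interval $g_k$ has an inverse $\Gamma$, whose derivatives of orders $1,\ldots,r$ are bounded by $C$.

Any two cells $x,x'$ are joined by a path whose index values stay within $2s^{-1/3}$ of the interval between $t_x$ and $t_{x'}$. To build it, flip the differing coordinates one at a time, moving the index towards $t_{x'}$ whenever it differs from $t_{x'}$. Such a move exists because the remaining increments sum to the remaining difference.

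By (C3), some $|\dot g_{k'}|$ is at least $3/(4M)$ on an interval of radius $1/(4M^2)$ centred in $[-M,M]$. The cells with index in this interval lie in one component and pass the threshold $1/(2M)$. By the normal approximation, they form a proportion at least $c$ of all cells. Hence the cells of $\mathcal R$ that pass this threshold also form a proportion at least $c$. By Chebyshev's inequality, one of them has index $t^\circ$ with $|t^\circ|\le C$. The path argument now shows that $\mathcal R$ contains every cell with $|t_x-t^\circ|\le1/(8M^2)$. The middle half of this interval contains a member $I$ of a finite family of intervals that depends only on $M$. This is the family used for Lemma \ref{many}.

On $\mathcal R$, differences of $f_k$ and differences of the index agree up to bounded factors. By (\ref{small}), every tuple in $\mathcal C$ is a loose cluster, and $\mathcal C$ contains every cluster with $\xi^\top x_0\in I$.

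\medskip\noindent\textbf{Step 3: the matrix $\hat G$.}\quad
For a tuple in $\mathcal C$, let $y_i=f_k(x_i)$, and define $v$ by (\ref{vhat}) with $y$ in place of $\hat y$. At every point $y'$ of the segment from $y$ to $\hat y$,
\[
h_i/(2s)\le|y_i'-y_0'|\le2sh_i.
\]
The ratios $h_i/h_{i+1}$ are exponentially small. On this segment, therefore, $L_1=1+O(2^{-cs})$, $L_i=O(2^{-cs})$ for $i\ge2$, and all partial derivatives of the $L_i$ are $O(s/h_1)$. In particular $\|\hat v-2\Delta_1\|=o(1)$, and Lemma \ref{many}(ii) gives
\begin{equation}\label{gap}
\delta^\top\hat G\delta\ge\frac{T}{5s}\|\delta\|^2\qquad\text{for all }\delta\perp\beta.
\end{equation}

Write $w_x=\hat f_k(x)-f_k(x)$ and $L_0=-1$. Then
\[
t_{x_i}=\Gamma(y_i)=\Gamma(\hat y_i)-\dot\Gamma(y_i)w_{x_i}+O(\zeta^2).
\]
The remainder formula for Lagrange interpolation gives
\[
\Big|\sum_{i=0}^rL_i(\hat y)\Gamma(\hat y_i)\Big|\le C\prod_{i=1}^r|\hat y_0-\hat y_i|\le s^C2^{-\lambda s}.
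\]
Substitute these into $\hat v^\top\beta=-\sum_{i=0}^rL_i(\hat y)t_{x_i}$. In the term linear in $w$, replacing $\hat v$ by $v$ and $L_i(\hat y)$ by $L_i(y)$ costs at most $s^C\zeta^2/h_1$. By (\ref{small}),
\[
\hat v\hat v^\top\beta=v\sum_{i=0}^rL_i(y)\dot\Gamma(y_i)w_{x_i}+O(s^C2^{-\lambda s}).
\]
Summing over $\mathcal C$ and using Lemma \ref{many}(i), we get
\begin{equation}\label{lin}
\hat G\beta=\sum_xu_xw_x+O(s^CT2^{-\lambda s}),\qquad\|u_x\|\le C\sqrt s\deg(x).
\end{equation}
The vectors $u_x$ depend on the data only through the first half. Given that half and all covariates, the sum in (\ref{lin}) has mean square at most $s^CT2^s/n$, again by Lemma \ref{many}(i). By (\ref{alpha}) and (\ref{T}), $2^s/(nT)\le2^{-2\lambda s}$. Thus, with probability tending to one,
\begin{equation}\label{Gb}
\|\hat G\beta\|\le s^CT2^{-\lambda s}.
\end{equation}

Write the estimator as $\hat\beta=a\beta+\delta$ with $\delta\perp\beta$. Its eigenvalue $\mu$ satisfies $0\le\mu\le\|\hat G\beta\|$. Multiplying $\hat G\hat\beta=\mu\hat\beta$ by $\delta^\top$ gives
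\[
\delta^\top\hat G\delta=\mu\|\delta\|^2-a\delta^\top\hat G\beta\le2\|\hat G\beta\|\,\|\delta\|.
\]
By (\ref{gap}) and (\ref{Gb}), $\|\delta\|\le s^C2^{-\lambda s}$, as required. Of the errors, this argument used only that they are independent, centred and uniformly sub-Gaussian given the cells and $W$.

\medskip\noindent\textbf{Step 4: the case $\nu\le2r$.}\quad
Given $\lambda<\nu/2$, choose $\nu'>2r$ with $r/\nu'>\lambda/\nu$. For a block $B$, the direction $\beta_B/\|\beta_B\|$ is uniform on its sphere, and $\|\beta_B\|^2\to\nu/\nu'\in(0,1)$ in probability. Averaging over the other index covariates gives model (\ref{model}) with this direction and with coefficient functions
\[
\bar\g(u)=E\,\g\big(\|\beta_B\|u+\beta_{S\setminus B}^\top X_{S\setminus B}\big).
\]
The new errors are centred and sub-Gaussian given $(X_B,W)$.

For large $s$, $\bar\g$ satisfies (C3) with a constant $M'$ that depends only on $M$ and $\nu/\nu'$. The upper bounds are clear. If the lower bound failed along a sequence, the Arzel\`a--Ascoli theorem and the normal approximation would produce a nonzero bounded continuous function whose convolution with a normal density vanishes identically. This is impossible, since the derivatives of the convolution at zero give all its Hermite coefficients for that density.

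Steps 1--3 now estimate each block direction, up to sign, with error at most $n^{-r/\nu'}$. The core of $\beta$ has length bounded below with probability tending to one. Joining the blocks therefore increases the error by a bounded factor, and the result is $o(2^{-\lambda s})$.

\medskip
(ii) Fix $S$ and $\theta$, and let $\g_0=(\sin,0,\ldots,0)^\top$. Adding to its first component a function $\phi$ with $|\phi^{(j)}|\le1/2$ for $0\le j\le r$ preserves (C3). Draw $\beta'$ uniformly from the sphere. Then draw $\beta$ uniformly from the cap of radius $s2^{-\lambda s}$ around $\beta'$. Marginally $\beta$ is uniform. Put
\[
z_x=\sin(\beta'^\top x)-\sin(\beta^\top x),\qquad|z_x|\le s^{3/2}2^{-\lambda s}.
\]
Let $P'$ be the law of the data under $(\beta',\g_0)$. Let $P$ be its law under $\beta$, with $\phi$ added to the first coefficient function. We choose $\phi$, depending on $(\beta,\beta')$, so that the expected total variation distance between $P$ and $P'$ tends to zero.

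If $\lambda>\nu/2$, take $\phi=0$. The Kullback--Leibler divergence is at most $Cns^32^{-2\lambda s}\to0$.

Otherwise $\Lambda(\nu)<\lambda\le\nu/2$, which forces $\Lambda(\nu)>r$. Choose $\Lambda(\nu)<\lambda''<\lambda'<\lambda$, and take $\phi$ from Lemma \ref{interp} at level $\lambda'$. Its derivatives up to order $r$ are at most $Cs^{3/2}2^{(\lambda'-\lambda)s}\to0$. The two regression functions agree except on the $\lambda'$-crowded cells of $\beta$, where they differ by at most $C|z_x|$. By Lemma \ref{few},
\begin{equation}\label{KL}
E\{I_{\mathcal E}\,\mathrm{KL}(P',P)\}\le Cns^3\,2^{-\{2\lambda+\tau(\lambda'')\}s}\to0,
\end{equation}
because $2\lambda''+\tau(\lambda'')>\nu$.

In both cases, Pinsker's inequality gives, uniformly over estimators,
\[
R_n(\hat\beta,\lambda)\ge E\,P'\Big(\min_\pm\|\hat\beta\pm\beta\|>2^{-\lambda s}\Big)-o(1).
\]
Under $P'$, the estimator is independent of $\beta$ given $\beta'$. Two balls of radius $2^{-\lambda s}$ cover a vanishing proportion of a cap of radius $s2^{-\lambda s}$. The right side therefore tends to one.
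\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
(i) Lemma \ref{few} holds for each cell separately. So (\ref{KL}), and with it the proof of Theorem \ref{th2}(ii), holds for every design fixed in advance.

(ii) For $\nu\le2r$ this is Theorem \ref{th2}(i). Otherwise take $r<\lambda<\min(\nu/2,\lambda_*)$ and $\alpha=\ahi$. Sample the first half uniformly and use it to construct $\mathcal C$. Divide the second half as evenly as possible among the $N'$ cells that occur in $\mathcal C$, and compute $\hat f$ only there. By Lemma \ref{many}(i), $N'\le\min(2^s,s^CT)$.

The errors $w_x$ now have variance proxy $CN'/n$, so they are still bounded by $\zeta$. The bounds (\ref{small}) needed only $\nu>2\lambda$ and (\ref{lami}). Hence (\ref{gap}) and (\ref{lin}) hold as before. The sum in (\ref{lin}) has mean square at most $s^CTN'/n\le s^CT^22^{-2\lambda s}$. This gives (\ref{Gb}) without the second inequality in (\ref{alpha}), and the error is again at most $s^C2^{-\lambda s}$.

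(iii) Use the construction in the proof of Theorem \ref{th2}(ii). If $\lambda>\nu/2$, take $\phi=0$. By the chain rule, the divergence is at most $Cns^32^{-2\lambda s}$ for every sequential design. If $\lambda>\lambda_*$, choose $\lambda_*<\lambda''<\lambda'<\lambda$. On $\mathcal E$ there is almost surely no $\lambda'$-crowded cell. The two regression functions then agree on every cell, and $P=P'$ for every design. The comparison of caps completes the proof in both cases.
\end{proof}

\end{document}
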